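# On Opacity Verification for Varieties of Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opacity verification is coNP-complete for acyclic automata and PSPACE-complete as soon as self-loops are allowed. We determine the complexity of current-state opacity under every structural restriction given by a variety of finite monoids. The systems have deterministic transitions and any set of initial states, and the alphabet is part of the input. For a nontrivial variety, the problem is coNP-complete if the variety lies in one of two explicit varieties, and PSPACE-complete otherwise. For systems with a single initial state, we classify all varieties of aperiodic monoids, which correspond to behaviors definable in linear temporal logic. There the problem is in NL, coNP-complete, or PSPACE-complete. Unless P = NP, it is tractable exactly when the variety is commutative.

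## 1. Introduction

A system is opaque if an intruder who knows its model and sees some of its events can never be sure that a secret holds. For automata, the basic version is the current-state opacity of Saboori and Hadjicostis (2007). Jacob et al. (2016) and Yin (2026) survey the area.

Deciding current-state opacity is PSPACE-complete (Cassez et al., 2012). Balun and Masopust (2019) asked whether restricting the structure of the system makes it tractable, and examined two restrictions. With two observable events, the problem is coNP-complete for acyclic automata and PSPACE-complete for partially ordered automata, even deterministic ones. The latter result builds on the universality results of Krötzsch et al. (2017). Balun et al. (2023) later excluded subexponential algorithms for the general problem under the Exponential Time Hypothesis. On the positive side, Hoffmann (2021) showed that projection causes no blow-up for commutative deterministic automata.

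These results treat one class at a time. We answer the question for all classes defined by a *variety* of transition monoids. This is the standard algebraic notion of a structural class of automata, and such classes are closed under parallel composition. Partially ordered, commutative, permutation and counter-free automata are examples. Throughout, transitions are deterministic and the alphabet is part of the input.

We prove the following.

- With any set of initial states allowed, there are two varieties $\mathbf W_1$ and $\mathbf W_2$ such that current-state opacity is coNP-complete for every nontrivial variety contained in one of them. It is PSPACE-complete for every variety contained in neither, already with three unobservable events (Theorem 11).
- In $\mathbf W_1$ and $\mathbf W_2$, every state estimate is produced by an observation that has a description of polynomial size (Theorem 5). The first variety covers all acyclic and all commutative systems. The second is generated by regular bands and nilpotent groups of class at most two.
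- With a single initial state and an aperiodic variety, the problem is in NL if the variety is commutative. It is coNP-complete if the variety is noncommutative and lies in $\mathbf W_1$, and PSPACE-complete otherwise (Theorem 12).

The closest classifications concern problems without unobservable events. Beaudry et al. (1992) studied membership in aperiodic transformation monoids, and Fleischer and Kufleitner (2018) studied intersection of languages given by monoids. Both papers leave a range of varieties unresolved between NP and PSPACE. Fleischer et al. (2025) obtained dichotomies for inverse semigroups. Hiding events moves the boundary. For instance, intersection is in NP for all permutation automata (Blondin et al., 2016), whereas opacity is PSPACE-complete already for nilpotent groups of class three.

We borrow two ideas from this work. Cutting a string into few pieces and compressing each inside a group follows Fleischer and Kufleitner (2018). Reducing from constraint logic with small local automata follows Fleischer et al. (2025). The new task is to control all insertions of unobservable events at once.

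## 2. Preliminaries

A *system* is a structure $G=(Q,\Sigma,\delta,I)$ with a finite state set $Q$, an alphabet $\Sigma$, a partial function $\delta\colon Q\times\Sigma\to Q$, and initial states $I\subseteq Q$. It is a *DFA* if $|I|=1$. We write $qx$ for $\delta(q,x)$. The alphabet is partitioned into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$, and the projection $P$ erases the latter. If $\delta$ is not total, we complete it with a sink state.

The maps $q\mapsto qx$, for $x\in\Sigma^*$, form the *transition monoid* of $G$. We often identify a string with its map. A *variety* (or pseudovariety) is a class of finite monoids closed under submonoids, homomorphic images and finite direct products. A system *belongs to* a variety $\mathbf V$ if its transition monoid does. Reversing the multiplication in all monoids of $\mathbf V$ gives the variety $\mathbf V^{\mathrm{op}}$.

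Let $M$ be a finite monoid. For an idempotent $e$, the set $eMe$ is a monoid with identity $e$, and $H_e$ denotes its group of units. Being an image of the submonoid $eMe\cup\{1\}$, the monoid $eMe$ lies in every variety containing $M$. The idempotent power of $x$ is $x^\omega$. The element $x^{\omega+1}=x^\omega x$ lies in $H_{x^\omega}$, where its inverse is $x^{\omega-1}$.

The monoid $M$ is *aperiodic* if all groups $H_e$ are trivial, *completely regular* if it satisfies $x^{\omega+1}=x$, and a *band* if it satisfies $x^2=x$. A band is *regular* if it satisfies $xyxzx=xyzx$. In a group, we put $[g,u]=gug^{-1}u^{-1}$. A group has *class at most two* if all commutators are central.

Green's relations $\mathcal R$, $\mathcal L$ and $\mathcal J$ hold between $x$ and $y$ if $xM=yM$, $Mx=My$ and $MxM=MyM$, respectively. We use the following standard facts (Almeida, 1994; Howie, 1995).

- **(M1)** Every factor of a unit is a unit.
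- **(M2)** If $x\,\mathcal R\,y$, then $zx\,\mathcal R\,zy$. If $xy\,\mathcal J\,x$, then $xy\,\mathcal R\,x$. An element that is both $\mathcal R$- and $\mathcal L$-related to an idempotent $e$ lies in $H_e$. In particular, distinct idempotents are not related in both ways.
- **(M3)** In a completely regular monoid, the $\mathcal J$-class of a product depends only on the set of $\mathcal J$-classes of its factors.

Let $C=\{1,a,0\}$ be the monoid with $a^2=0$. A variety not containing $C$ consists of completely regular monoids. Indeed, if $x\ne x^{\omega+1}$, then identifying all powers $x^k$ with $k\ge2$ maps the submonoid generated by $x$ onto $C$.

A *straight-line program* is an acyclic context-free grammar with one rule for each nonterminal. It generates one string, which may be exponentially long.

## 3. Opacity

For $X\subseteq Q$ and $w\in\Sigma_o^*$, the *state estimate* is
$$\mathrm{Est}(X,w)=\{qx\mid q\in X,\ P(x)=w\}.$$

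**Definition 1 (Current-state opacity).** Let $Q_S$ and $Q_{NS}$ be sets of secret and non-secret states. An added sink belongs to neither. An observation $w$ is *revealing* if $\mathrm{Est}(I,w)$ meets $Q_S$ and is disjoint from $Q_{NS}$. The system is *current-state opaque* if no observation is revealing.

For a fixed variety $\mathbf V$, the problem $\mathrm{CSO}(\mathbf V)$ asks whether a system, promised to belong to $\mathbf V$, is current-state opaque. Its restriction to DFAs is $\mathrm{CSO}_1(\mathbf V)$. Both are in PSPACE, since a revealing observation can be guessed event by event while storing only the estimate.

## 4. Two Varieties

**Definition 2.** The variety $\mathbf W_1$ consists of the finite monoids satisfying
$$x^\omega\,y\,x\,z\,x^\omega=x^{\omega+1}\,y\,z\,x^\omega .$$
The variety $\mathbf W_2$ is generated by the finite regular bands and the finite groups of class at most two.

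Informally, in $\mathbf W_1$ the exact position of an event is irrelevant if the event occurs often both earlier and later. The two varieties share the following properties.

- **(A)** For every idempotent $e$ and all $y,z$, we have $eyze=eyeze$. Equivalently, $m\mapsto eme$ is a morphism from $M$ onto $eMe$.
- **(B)** For every idempotent $e$, all $g,h\in H_e$ and all $u\in eMe$, the element $(gh)u(gh)^{-1}$ is a product of elements of $\{u,\ gug^{-1},\ huh^{-1}\}$.

**Lemma 3.** Let $M$ be a finite monoid.

1. $M\in\mathbf W_1$ if and only if $M$ satisfies (A) and every $H_e$ is central in $eMe$.
2. Suppose that $M$ is completely regular and satisfies (A). Suppose also that every $H_e$ has class at most two and that its elements commute with the idempotents of $eMe$. Then $M\in\mathbf W_2$.
3. If $M\in\mathbf W_1$ or $M\in\mathbf W_2$, then $M$ satisfies (A) and (B).

*Proof.* (1) In the identity of $\mathbf W_1$, taking $x=e$ gives (A). Taking $x\in H_e$, $y\in eMe$ and $z=1$ gives $yx=xy$. Conversely, put $e=x^\omega$. By (A), the left-hand side of the identity is $(eye)\,x^{\omega+1}(eze)$, and the middle factor may be moved to the front.

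(2) Let $y,z$ be idempotents and $e=(yz)^\omega$. Then $ye=e=ez$, so $yz=eyze=eyeze=e$. Hence the idempotents form a submonoid $E$, which is a regular band by (A).

Now let $x,y$ be arbitrary, $e=x^\omega$ and $f=y^\omega$. Since $x=xe$ and $ef$ is idempotent, we have $xfef=xf$. Therefore
$$xy\ \mathcal R\ xf\ \mathcal R\ xfe=x(efe)=(efe)x\ \mathcal R\ efe\ \mathcal R\ ef .$$
Symmetrically, $xy\,\mathcal L\,ef$. By (M2), $(xy)^\omega=ef$, so $x\mapsto x^\omega$ is a morphism onto $E$.

For an idempotent $e$, let $\psi_e(x)=exe$ if $exe\in H_e$, and $\psi_e(x)=0$ otherwise. By (A) and (M1), this is a morphism into $H_e$ with a zero adjoined. That monoid is an image of $H_e\times\{1,0\}$, so it lies in $\mathbf W_2$. As $\psi_{x^\omega}(x)=x$, these morphisms together with $x\mapsto x^\omega$ embed $M$ into a product of monoids of $\mathbf W_2$.

(3) For $\mathbf W_1$, this follows from (1). For $\mathbf W_2$, consider the equation
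$$gh\,u\,(gh)^{\omega-1}=(gug^{\omega-1})\,u^{\omega-1}\,(huh^{\omega-1}),\tag{1}$$
where $e=(xy)^\omega$, $g=exe$, $h=eye$ and $u=eze$. In a band, $g=h=e$ and both sides equal $u$. In a group of class at most two, both sides equal $[g,u][h,u]u$. Thus all generators of $\mathbf W_2$ satisfy (1), and they also satisfy (A). Identities built from products and $(\omega-1)$-powers are preserved by submonoids, images and products, so both hold throughout $\mathbf W_2$. Taking $x,y\in H_e$ and $z\in eMe$ in (1) gives (B). ∎

## 5. Opacity Verification

We first prove the upper bound for the two varieties, then hardness for all the others, and finally turn to systems with a single initial state.

### 5.1 Restriction on the structure – short certificates

**Lemma 4.** Let $G$ have $n$ states, and let its monoid satisfy (A). If an event $a$ occurs at least $n^2$ times in each of the strings $x$ and $z$, then $qxa^\omega z=qxz$ for every state $q$.

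*Proof.* Let $s$ be any string containing $a$, and let $f=s^\omega$. The morphism $m\mapsto fmf$ sends $f$ to the identity of $fMf$. By (M1), it sends $a$ to a unit, and hence $fa^\omega f=f$.

Put $p=qx$. By the pigeonhole principle, $x=x_1sx_2$, where $s$ contains $a$ and fixes $qx_1$. Then $s^\omega=s^\omega a^\omega s^\omega$ also fixes $qx_1$. So $p=q\alpha a^\omega\beta$ for some monoid elements $\alpha,\beta$.

The same principle, applied to pairs of states, gives $z=z_1s'z_2$, where $s'$ contains $a$ and fixes both $pz_1$ and $pa^\omega z_1$. With $f=(s')^\omega$, property (A) for the idempotent $a^\omega$ yields
$$pz_1=q\alpha\,a^\omega\beta\,z_1f\,a^\omega f=q\alpha\,a^\omega\beta\,a^\omega z_1f\,a^\omega f=pa^\omega z_1 .$$
Applying $z_2$ finishes the proof. ∎

**Theorem 5.** Let $G$ have $n$ states, and let its monoid satisfy (A) and (B). For every observation $w$, there is an observation $w'$ with $\mathrm{Est}(I,w')=\mathrm{Est}(I,w)$ that has a straight-line program of size polynomial in $n$ and $|\Sigma_o|$. If the monoid is also aperiodic, we can take $|w'|\le2n^2|\Sigma_o|$. Consequently, $\mathrm{CSO}(\mathbf W_1)$ and $\mathrm{CSO}(\mathbf W_2)$ are in coNP.

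*Proof.* Mark the first $n^2$ and the last $n^2$ occurrences of every event in $w$. We replace the maximal unmarked factors one at a time, each by a string that uses only events of that factor. Let $xvz$ be the current observation, $v$ the factor to be replaced, and $A$ the set of events of $v$. Every $a\in A$ occurs at least $n^2$ times in both $x$ and $z$.

Put $e=(\prod_{a\in A}a^\omega)^\omega$ and $\varphi(m)=eme$. By (A) and (M1), $\varphi(a)\in H_e$ for $a\in A$, so $\varphi(a)$ permutes the set $Qe$. Let $U=\varphi(\Sigma_{uo}^*)$, which is a submonoid of $eMe$. For $v'=a_1\cdots a_k\in A^*$, define
$$X(v')=\mathrm{Est}(I,x)\,U\varphi(a_1)U\cdots\varphi(a_k)U\subseteq Qe .$$
Suppose that $\tilde x,\tilde v,\tilde z$ project to $x,v',z$. Since $e$ is a product of elements $a^\omega$ with $a\in A$, repeated use of Lemma 4 gives $q\tilde x\tilde v\tilde z=q\tilde x\,e\tilde ve\,\tilde z$. As $\varphi$ is a morphism, it follows that
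$$\mathrm{Est}(I,xv'z)=\mathrm{Est}(X(v'),z).$$
It therefore suffices to preserve $X(v)$. If the monoid is aperiodic, then $\varphi(a)=e$ and $X(v)=X(\varepsilon)$, so we can delete $v$. This gives the length bound.

In general, $X(v'a)\supseteq X(v')\varphi(a)$. Hence the size of $X(\cdot)$ never decreases along $v$, and it increases at no more than $n$ positions. Keep the events at these positions, and let $y$ be one of the remaining pieces. Let $X$ be the set reached just before $y$. Since the size is constant along $y$, the set reached after a prefix $y_1$ of $y$ is exactly $X\varphi(y_1)$. Consider
$$S=\{g\in H_e\mid XgU=Xg\}=\{g\in H_e\mid Xgug^{-1}\subseteq X\text{ for all }u\in U\}.$$
It contains $e$, and by (B) it is closed under multiplication. So $S$ is a group. It contains $\varphi(y_1)$ for every prefix $y_1$ of $y$, and therefore $\varphi(a)$ for every event $a$ of $y$. By induction on its length, *every* string $y'$ over the events of $y$ leads from $X$ to $X\varphi(y')$. We may thus replace $y$ by any such string with $\varphi(y')=\varphi(y)$.

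Babai and Szemerédi (1984) proved that every element of a finite group $H$ can be computed from any generating set by at most $(1+\log_2|H|)^2$ multiplications and inversions. Our group acts faithfully on $Qe$, so its order divides $n!$. An inversion is then a power with exponent $n!-1$, which costs $O(n\log n)$ multiplications. So $y'$ can be chosen with a program of polynomial size. There are polynomially many pieces altogether, which gives the program for $w'$.

Finally, let $T_w$ be the Boolean matrix of the relation $\{(p,q)\mid q\in\mathrm{Est}(\{p\},w)\}$. Then $T_{w_1w_2}=T_{w_1}T_{w_2}$. To refute opacity, we guess a program and evaluate its matrix in polynomial time. Lemma 3(3) now gives the last claim. ∎

### 5.2 Restriction on the structure – all other varieties

We reduce from the following *reconfiguration problem*. An instance consists of Boolean variables, constraints, and two satisfying assignments. Every constraint is a relation on three distinct variables, and every variable occurs in one or two constraints. The question is whether the first assignment can be changed into the second by flipping one variable at a time, with all constraints satisfied throughout.

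This problem is PSPACE-complete. It includes the configuration-to-configuration problem of nondeterministic constraint logic on graphs of degree three (Hearn and Demaine, 2005), with edges as variables and vertices as constraints. A constraint on fewer variables can be padded with new ones.

Consider a single constraint $R\subseteq\{0,1\}^3$ with $s,t\in R$. A *step* is a pair $(r,r')\in R\times R$ differing in exactly one coordinate $i$. It *moves* $i$ in *direction* $r_i'-r_i$. Let $\Gamma$ be the set of steps. A string over $\Gamma$ is a *walk* if it traces a path from $s$ to $t$. For $v\in\Gamma^*$, let $\xi(v)\in\mathbb Z^3$ be $s$ plus the sum of $r'-r$ over the steps of $v$.

Some of our constructions cannot exclude every string that is not a walk. We therefore interpret arbitrary strings by one of the following *readings* $d\colon\Gamma^*\to\{0,1\}^3$.

- In $d_0(v)$, bit $i$ is the value assigned by the last step that moves $i$, or $s_i$ if there is no such step.
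- In $d_m(v)$, for $m\ge2$, bit $i$ is $0$ if and only if $m$ divides $\xi_i(v)$.

In each reading, $d(\varepsilon)=s$, and bit $i$ depends only on $s_i$ and on the sequence of directions in which $i$ was moved.

Fix three hidden letters $\#_1,\#_2,\#_3$. A *monitor* over $\mathbf V$ is a morphism $\mu\colon(\Gamma\cup\{\#_1,\#_2,\#_3\})^*\to M$ with $M\in\mathbf V$, together with a forbidden set $F\subseteq M$. Hidden letters that we do not mention are sent to $1$. A string $w\in\Gamma^*$ *passes* the monitor if no string obtained from $w$ by inserting zero or more hidden letters has its value in $F$. A language is *testable* if it consists of the strings that pass all monitors of some finite family.

**Definition 6.** A variety is *expressive* if there is a reading $d$ such that, for all $R$, $s$ and $t$, some testable language $L$ has the following properties.

- **(T1)** Every walk is in $L$.
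- **(T2)** If $w\in L$, then $d(w)=t$ and $d(v)\in R$ for every prefix $v$ of $w$.

**Lemma 7.** If $\mathbf V$ or $\mathbf V^{\mathrm{op}}$ is expressive, then $\mathrm{CSO}(\mathbf V)$ is PSPACE-hard, even for total systems with three unobservable events and $Q_S=Q\setminus Q_{NS}$.

*Proof.* Let $\mathbf V$ be expressive. There are finitely many triples $(R,s,t)$, so we may fix their monitors in advance. Given a reconfiguration instance, let $L_j$ be the language of constraint $j$, where $s$ and $t$ are the restrictions of the two assignments.

An observable event is a pair $(i,\rho)$. Here $i$ is a variable, and $\rho$ assigns values to the at most five variables of the constraints containing $i$. We require these constraints to hold both before and after flipping $i$ in $\rho$. Let $\pi_j$ be the morphism sending $(i,\rho)$ to the resulting step of constraint $j$ if that constraint contains $i$, and to $\varepsilon$ otherwise.

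The instance is positive if and only if some $w$ satisfies $\pi_j(w)\in L_j$ for all $j$. Indeed, a legal sequence of flips gives such a string by (T1). Conversely, given $w$, attach an assignment to every prefix $v$ by applying the reading to the moves of each variable. Its restriction to constraint $j$ is $d(\pi_j(v))$. Consecutive assignments differ in at most one variable. By (T2), they all satisfy the constraints, and the last is the target.

For every monitor $(\mu,M,F)$ of every $L_j$, take a component with state set $M$ and initial state $1$. An observable event $a$ multiplies the state on the right by $\mu(\pi_j(a))$, and the unobservable event $\#_k$ multiplies it by $\mu(\#_k)$. The states in $F$ are non-secret, and all others are secret.

The disjoint union of the components has polynomial size. Its monoid embeds in the product of the monoids $M$, so it lies in $\mathbf V$. Its estimates are nonempty, and thus $w$ is revealing exactly when $\pi_j(w)\in L_j$ for all $j$. Hardness follows because PSPACE is closed under complement.

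If $\mathbf V^{\mathrm{op}}$ is expressive, use its monitors and reverse the multiplication in every component. The resulting system belongs to $\mathbf V$, and its revealing observations are the reversals of the previous ones. ∎

**Lemma 8.** If some $M\in\mathbf V$ violates (A), then $\mathbf V$ or $\mathbf V^{\mathrm{op}}$ is expressive.

*Proof.* We use the reading $d_0$. The set of walks itself satisfies (T1) and (T2), and in the first two cases we show that it is testable.

*Case 1: $C\in\mathbf V$.* Let $eyze\ne eyeze$ with $e$ idempotent. Morphisms into $C$ tell whether each hidden letter occurs exactly once. The monoid $M$ is not commutative, so sending two hidden letters to noncommuting elements, and all other letters to $1$, then tells their order. We can thus recognize the strings of the form
$$w_0\,\#_1\,w_1\,\#_2\,w_2\,\#_3\,w_3,\qquad w_i\in\Gamma^*.$$

For $\gamma\in\Gamma$ and $0\le i\le3$, send $\gamma$ to $e$, $\#_i$ to $y$, $\#_{i+1}$ to $z$, and all other letters to $1$. In place of the missing $\#_0$ or $\#_4$, multiply the value by $y$ on the left or by $z$ on the right. After multiplying by $e$ on both sides, we obtain $eyeze$ if $\gamma$ occurs in $w_i$, and $eyze$ if it does not.

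The product of all these morphisms therefore determines whether a string has the displayed form and, if so, which steps occur in each $w_i$. Forbid the values that show one of the following:

- $w_1\in\gamma^+$ and $w_2\in(\gamma')^+$, where $\gamma'$ does not start at the end of $\gamma$;
- $w_0\in\gamma^+$, where $\gamma$ does not start at $s$;
- $w_3\in\gamma^+$, where $\gamma$ does not end at $t$;
- all $w_i$ are empty and $s\ne t$.

Exactly the walks pass. In the remaining cases $C\notin\mathbf V$, so $M$ is completely regular.

*Case 2: $M$ has idempotents $y,z$ such that $c=yz$ is not idempotent.* Put $e=c^\omega$. Then $eye=eze=e$ and $eyze=c\in H_e\setminus\{e\}$.

Fix $\rho\in R$. Let $\mathrm{out}(\rho)=y$ and $\mathrm{in}(\rho)=1$. For $r\ne\rho$, let $\mathrm{out}(r)=1$ and $\mathrm{in}(r)=z$. Let $\nu$ send a step $(r,r')$ to $\mathrm{in}(r)\,e\,\mathrm{out}(r')$. For $w=(r_1,r_1')\cdots(r_k,r_k')$, put $r_0'=s$ and $r_{k+1}=t$. Then
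$$e\,\mathrm{out}(s)\,\nu(w)\,\mathrm{in}(t)\,e=\prod_{i=0}^{k}e\,\mathrm{out}(r_i')\,\mathrm{in}(r_{i+1})\,e .\tag{2}$$
Factor $i$ is $c$ if $r_i'=\rho\ne r_{i+1}$, which we call a *break*, and it is $e$ otherwise. Inserting $e$ at position $i$ of $w$ turns factor $i$ into $e$.

Use the monitor over $M\times M$ that applies $\nu$ in both coordinates and sends $\#_1$ to $(e,1)$. Forbid a pair if its coordinates differ after the two multiplications on the left-hand side of (2). A string without breaks passes. If there are $b\ge1$ breaks, inserting $\#_1$ at one of them gives the distinct elements $c^{b-1}$ and $c^b$ of $H_e$. So exactly the walks pass the monitors for all $\rho\in R$.

*Case 3: all products of idempotents of $M$ are idempotent.* Let $ey'z'e\ne ey'ez'e$, and put $y=(ey')^\omega$ and $z=(z'e)^\omega$. Since $ey'=ey'y$ and $z'e=zz'e$, the idempotents $e,y,z$ satisfy
$$ey=y,\qquad ze=z,\qquad yz\ne yez .\tag{3}$$
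The distinct idempotents $yz$ and $yez$ are not both $\mathcal R$- and $\mathcal L$-related. Conditions (3) are preserved by reversing the multiplication and exchanging $y$ with $z$. Passing to $\mathbf V^{\mathrm{op}}$ if necessary, we assume that $yz$ and $yez$ are not $\mathcal R$-related.

Put $y_0=y$ and $y_1=ye$. These elements are distinct, and $y_by_{b'}=y_{b'}$ for all $b,b'$. Also $z\ne1$, as otherwise $e=1$, contrary to (3).

We use a monitor over $M^4$. A step that moves $i$ to the value $b$ is sent to $y_b$ in coordinate $i$ and to $1$ elsewhere. The letter $\#_1$ is sent to $(z,z,z,z)$, so the fourth coordinate tells whether it occurs. For $i\le3$, multiply coordinate $i$ of the value on the left by $y_{s_i}$.

If $\#_1$ does not occur, the result is $y_b$, where $b$ is bit $i$ of $d_0(w)$. Otherwise, let $v$ be the string of steps before the first $\#_1$, and let $b$ be bit $i$ of $d_0(v)$. The result is then $y_bz$ followed by a product of the elements $e,y,z$. Since $y_bz=ey_bz$ already has all three as factors, the result is $\mathcal R$-related to $y_bz$ by (M3) and (M2).

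The value thus determines $d_0(w)$ in the first case and $d_0(v)$ in the second. Forbidding $d_0(w)\ne t$ and $d_0(v)\notin R$, respectively, gives (T1) and (T2). ∎

The other source of hardness is conjugation. An unobservable event can record the group element reached at the moment it occurs.

**Lemma 9.** Let $M\in\mathbf V$ and $u\in M$. Let $K$ be a submonoid of $M$, and let $\theta$ be a morphism from $\Gamma^*$ into the units of $M$. The set of strings $w$ such that $\theta(v)u\theta(v)^{-1}\in K$ for every prefix $v$ of $w$ is testable.

*Proof.* In $M\times M$, send $\gamma\in\Gamma$ to $(\theta(\gamma),\theta(\gamma))$ and $\#_1$ to $(u,1)$. Inserting copies of $\#_1$ into $w$ gives the value $(k\theta(w),\theta(w))$, where $k$ is the product of the conjugates $\theta(v)u\theta(v)^{-1}$ at the insertion points. The value determines $k$, and we forbid $k\notin K$. If all conjugates lie in $K$, so does every such product. If one does not, a single insertion exposes it. ∎

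**Lemma 10.** In each of the following cases, $\mathbf V$ or $\mathbf V^{\mathrm{op}}$ is expressive.

1. $C\in\mathbf V$, and some $M\in\mathbf V$ has a unit $g$ and an element $y$ with $gy\ne yg$.
2. Some completely regular $M\in\mathbf V$ has a unit $g$ and an idempotent $y$ with $gy\ne yg$.
3. $\mathbf V$ contains a group that is not nilpotent.
4. $\mathbf V$ contains a nilpotent group of class at least three.

*Proof.* In each case we find $m\ge2$ with $\mathbb Z_m\in\mathbf V$ and use the reading $d_m$. A monitor over $\mathbb Z_m^3$ tests that $\xi(w)\equiv t\pmod m$, which gives $d_m(w)=t$. In the first three cases, we test in addition that
$$\xi(v)\bmod m\in R\quad\text{for every prefix }v\text{ of }w.\tag{4}$$
The two tests together give (T1) and (T2).

(1) Put $y_i=g^iyg^{-i}$, and let $m\ge2$ be the length of this orbit. It divides the order of $g$, so $\mathbb Z_m\in\mathbf V$. Apply Lemma 9 in $M^3\times C$ with
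$$\theta(r,r')=(g^{r_1'-r_1},g^{r_2'-r_2},g^{r_3'-r_3},1),\qquad u=(y_{s_1},y_{s_2},y_{s_3},a).$$
The conjugate at $v$ is $(y_{\xi_1(v)},y_{\xi_2(v)},y_{\xi_3(v)},a)$. Let $K$ consist of the identity, the elements $(y_{r_1},y_{r_2},y_{r_3},a)$ with $r\in R$, and all of $M^3\times\{0\}$. It is a submonoid because $a^2=0$, and it tests (4).

(2) The idempotents $y$ and $gyg^{-1}$ are distinct. Passing to the opposite monoid and to $g^{-1}$ if necessary, we assume that they are not $\mathcal R$-related. Let $Y_i$ be the $\mathcal R$-class of $y_i=g^iyg^{-i}$. Conjugation by $g$ permutes the $\mathcal R$-classes, so the $Y_i$ form an orbit whose length $m\ge2$ divides the order of $g$. They lie in one $\mathcal J$-class, and hence $Y_iY_j\subseteq Y_i$ by (M3) and (M2). Therefore
$$K=\{1\}\cup\bigcup_{r\in R}Y_{r_1}\times Y_{r_2}\times Y_{r_3}$$
is a submonoid of $M^3$. Take $\theta$ and $u$ as in case (1), without the last coordinate. No $y_i$ equals $1$, so Lemma 9 tests (4).

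(3) We use Schmidt's theorem on minimal non-nilpotent groups (Huppert, 1967, Satz III.5.2). It implies that every finite non-nilpotent group has a subgroup with a quotient $\mathbb F\rtimes\langle\zeta\rangle$. Here $\mathbb F$ is a finite field, $\zeta\in\mathbb F$ has prime multiplicative order $m$, and conjugation by $\zeta$ acts on the additive group of $\mathbb F$ as multiplication by $\zeta$.

The $m^3$ characters $x\mapsto\zeta^{k\cdot x}$, for $k\in\mathbb Z_m^3$, span all functions $\mathbb Z_m^3\to\mathbb F$. Choose $f_k\in\mathbb F$ such that $\sum_kf_k\zeta^{k\cdot x}=0$ exactly for $x\in R$.

Work in the direct power of $\mathbb F\rtimes\langle\zeta\rangle$ indexed by $k$. Put $\theta(r,r')=(\zeta^{k\cdot(r'-r)})_k$, with entries in $\langle\zeta\rangle$, and $u=(f_k\zeta^{k\cdot s})_k$, with entries in the additive group $\mathbb F$. The conjugate at $v$ is $(f_k\zeta^{k\cdot\xi(v)})_k$. The subgroup $K$ of vectors over $\mathbb F$ with sum zero tests (4).

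(4) Taking a quotient, we get a group of class exactly three in $\mathbf V$. In it, commutators of weight three are central, the derived subgroup is abelian, and $c=[g,[h,u]]\ne1$ for some $g,h,u$.

We first place $u$ in an abelian normal subgroup. In the third direct power, let $D$ be generated by $\bar u=(u,u,u)$, $\bar g=(g,g,1)$ and $\bar h=(h,1,h)$. Then $[\bar g,[\bar h,\bar u]]=(c,1,1)$. The subgroup $N$ generated by $\bar u$, $[\bar g,\bar u]$, $[\bar h,\bar u]$ and the center of $D$ is normal. Its derived subgroup $N'$ is generated by the central elements
$$[\bar u,[\bar g,\bar u]]=(\alpha,\alpha,1)\quad\text{and}\quad[\bar u,[\bar h,\bar u]]=(\beta,1,\beta).$$
So its elements have the form $(\alpha^i\beta^j,\alpha^i,\beta^j)$, and $(c,1,1)\notin N'$.

Factoring out $N'$ and renaming, we obtain a group $D\in\mathbf V$ of class three with an abelian normal subgroup $N$, and elements $u\in N$ and $g,h\in D$ with $c=[g,[h,u]]\ne1$. Let $m$ be the order of $c$.

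Write $N$ additively, and write $pn$ for the conjugate of $n\in N$ by $p\in D$, so that $(p-1)n=[p,n]$. Put
$$u'=(h-1)u,\qquad u''=(g-1)u,\qquad c'=(h-1)u'' .$$
Then $c=(g-1)u'$. For $n\in N\cap D'$, the element $(p-1)n$ is central. It depends homomorphically on each of $p$ and $n$, and it vanishes if $n$ is central.

Fix distinct coordinates $i$ and $j$. For a string $v$ of steps, define the following.

- $p$ is the product of $g^\sigma$ for each step moving $i$ and $h^\sigma$ for each step moving $j$, taken in order, where $\sigma$ is the direction of the step.
- $a=\xi_i(v)-s_i$ and $b=\xi_j(v)-s_j$ are the exponent sums of $g$ and $h$ in this product.
- $k$ is the sum of $\sigma(r_i-s_i)$ over the steps $(r,r')$ moving $j$.
- $l$ is the sum of $\sigma(r_j-s_j)$ over the steps $(r,r')$ moving $i$.

Then $\theta(v)=(p,g^a,h^b,g^k,h^l,1)$ defines a morphism into $D^6$. Apply Lemma 9 to the element $(u,-u,-u,-u',-u'',u+u'+u'')$ and the subgroup of vectors in $N^6$ with sum zero. Since $g^ku'=u'+kc$ and $h^lu''=u''+lc'$, the test says that
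$$\Phi(v)=pu-g^au-h^bu+u-kc-lc'$$
vanishes on all prefixes.

We have $\Phi(\varepsilon)=0$. Appending a step $(r,r')$ that moves $j$ in direction $\sigma$ changes $\Phi$ by
$$(p-h^b)(h^\sigma-1)u-\sigma(r_i-s_i)c .$$
The element $n=(h^\sigma-1)u$ equals $\sigma u'$ up to a central element. Hence $(p-h^b)n=a(g-1)n=\sigma ac$, and the change is $\sigma(\xi_i(v)-r_i)c$. Symmetrically, a step moving $i$ changes $\Phi$ by $\sigma(\xi_j(v)-r_j)c'$. Other steps leave it unchanged.

Impose these tests for all six ordered pairs $(i,j)$. Every walk passes, since in a walk $\xi(v)=r$ before each step $(r,r')$. Conversely, suppose that $w$ passes, and consider a step $(r,r')$ of $w$ that moves $j$ after the prefix $v$. Then $\xi_i(v)\equiv r_i\pmod m$ for both $i\ne j$. So the reading after this step agrees with $r$ outside coordinate $j$. It is therefore $r$ or $r'$, and it lies in $R$. With the test $\xi(w)\equiv t$, this gives (T2). ∎

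We can now classify all varieties.

**Theorem 11.** Let $\mathbf V$ be a variety containing a nontrivial monoid. If $\mathbf V\subseteq\mathbf W_1$ or $\mathbf V\subseteq\mathbf W_2$, then $\mathrm{CSO}(\mathbf V)$ is coNP-complete. Otherwise it is PSPACE-complete. Both lower bounds hold for total systems with at most three unobservable events and $Q_S=Q\setminus Q_{NS}$.

*Proof.* Membership in coNP is Theorem 5. Hardness for coNP needs no unobservable events and is essentially Theorem 8 of Fleischer and Kufleitner (2018). For a direct argument, take $M\in\mathbf V$ and $x\in M\setminus\{1\}$. Given a CNF formula with three distinct variables per clause, use one observable event for each variable. Each clause has a component $M^3$ with initial state $(1,1,1)$, in which the event of its $i$th variable multiplies coordinate $i$ by $x$. Other events do nothing. Read a coordinate as true if it differs from $1$. Let the states that falsify their clause be non-secret, and the others secret. A revealing observation exists exactly when the formula is satisfiable.

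By Lemma 7, it remains to show that if neither $\mathbf V$ nor $\mathbf V^{\mathrm{op}}$ is expressive, then $\mathbf V$ lies in $\mathbf W_1$ or in $\mathbf W_2$. By Lemma 8, all monoids $M\in\mathbf V$ satisfy (A). We apply Lemma 10 to the monoids $eMe$ and $H_e$, which lie in $\mathbf V$.

If $C\in\mathbf V$, then Lemma 10(1) shows that every $H_e$ is central in $eMe$. So $\mathbf V\subseteq\mathbf W_1$ by Lemma 3(1).

If $C\notin\mathbf V$, then all monoids of $\mathbf V$ are completely regular. By Lemma 10(2), the elements of $H_e$ commute with the idempotents of $eMe$. By Lemma 10(3) and (4), every $H_e$ has class at most two. So $\mathbf V\subseteq\mathbf W_2$ by Lemma 3(2). ∎

### 5.3 Restriction on the number of initial states

Balun and Masopust (2019) merge initial states by means of unobservable transitions. Such a modification can take a system out of its variety, and with a single initial state a tractable case appears.

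**Theorem 12.** Let $\mathbf V$ be a variety of aperiodic monoids. Then $\mathrm{CSO}_1(\mathbf V)$ is

1. in NL if $\mathbf V$ is commutative;
2. coNP-complete if $\mathbf V$ is not commutative and $\mathbf V\subseteq\mathbf W_1$;
3. PSPACE-complete if $\mathbf V\not\subseteq\mathbf W_1$.

*Proof.* In a commutative DFA with initial state $q_0$, the estimate of $w$ is the set of states unobservably reachable from $q_0w$ (cf. Hoffmann, 2021). So opacity fails exactly when some state reachable by observable events can reach a secret state, but no non-secret state, by unobservable events. This is decidable in NL, because NL is closed under complement. The upper bound in (2) is Theorem 5.

For hardness, we use the following criterion. Suppose that the state a DFA reaches on $x$ is determined by the values of $x$ under finitely many morphisms into monoids of $\mathbf V$. Then strings with equal values act equally on all reachable states, so the reachable part of the DFA belongs to $\mathbf V$.

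Let $\Lambda=\{1,\lambda_0,\lambda_1\}$ with $\lambda_i\lambda_j=\lambda_i$. Morphisms into $\Lambda$ determine the first event of a string, if there is one. Morphisms into $\Lambda^{\mathrm{op}}$ determine which events occur and the order of their last occurrences.

*Merging initial states.* Let $G$ belong to $\mathbf V$, with $I=\{q_1,\dots,q_k\}$. Add unobservable events $c_1,\dots,c_k$ and a new sole initial state $q_0$, neither secret nor non-secret, whose only transitions are $q_0c_i=q_i$. On the old states, the new events may be either all self-loops or all undefined. Both variants preserve opacity.

If $\Lambda\in\mathbf V$, use self-loops. The state reached on $x$ depends only on the first event of $x$ and on the action of its old events in $G$. So the criterion applies.

If $C\in\mathbf V$ and $eyze\ne eyeze$ for an idempotent $e$ in a monoid of $\mathbf V$, leave the new events undefined. Morphisms into $C$ tell whether $x$ is empty, whether it has exactly one occurrence of a new event, and which event that is. Let $\mu$ send old events to $e$ and new events to $z$. Then $ey\,\mu(x)\,e$ tells whether an old event precedes the new one. Together with the action of the old events in $G$, this determines the state.

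*Hardness in (3).* By Lemma 3(1), some monoid of $\mathbf V$ violates (A), and $\mathrm{CSO}(\mathbf V)$ is PSPACE-hard by Lemmas 7 and 8. If $C\in\mathbf V$, merge the initial states in the second way. Otherwise the monoids of $\mathbf V$ are aperiodic and completely regular, and hence bands. Case 3 of Lemma 8 then provides idempotents with $ze=z$ and $yz\ne yez$. The submonoid $\{1,z,ez\}$ is a copy of $\Lambda$, so we can merge in the first way.

*Hardness in (2).* Consider a CNF formula with variables $1,\dots,n$ and clauses $1,\dots,k$, each on three distinct variables. We use observable events $(i,b)$, meaning that variable $i$ has value $b$, and unobservable events $c_0,\dots,c_k$.

Suppose first that $C\in\mathbf V$. Morphisms into $C$ tell which events occur and whether one is repeated. If none is, morphisms into a noncommutative monoid tell their order. So the criterion applies to every DFA that is undefined on all strings with a repeated event. We adapt the acyclic construction of Balun and Masopust (2019). From the initial state, $c_j$ leads to a separate path that reads values of the variables $1,\dots,n$ in order. Path $0$ allows all values and ends in a secret state. Path $j\ge1$ allows only values that do not satisfy clause $j$, and it ends in a non-secret state. The revealing observations are the satisfying assignments.

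Suppose now that $C\notin\mathbf V$. Then $\mathbf V$ contains a band with $xy\ne yx$. Either $xyx\ne yx$, and $\{1,xyx,yx\}$ is a copy of $\Lambda$, or $xy\ne xyx$, and $\{1,xy,xyx\}$ is a copy of $\Lambda^{\mathrm{op}}$. If $\Lambda\in\mathbf V$, we merge the initial states of the coNP-hard instances of Theorem 11.

If $\Lambda^{\mathrm{op}}\in\mathbf V$, let $F_j$ be the set of the three events that falsify the literals of clause $j$. Take the states $0,\dots,n$ and $(j,T)$ for $T\subseteq F_j$. The initial state is $0$, the secret state is $n$, and the non-secret states are the $(j,F_j)$. The transitions are as follows.

- The event $c_0$ sends every state to $0$. For $j\ge1$, the event $c_j$ sends every state to $(j,\emptyset)$.
- The event $(i,b)$ sends a state $\ell\in\{0,\dots,n\}$ to $i$ if $\ell\ge i-1$, and fixes it otherwise.
- The event $(i,b)$ sends $(j,T)$ to $(j,T\cup(F_j\cap\{(i,b)\}))$.

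We claim that $aya$ and $ya$ act equally for every event $a$ and every string $y$. This is clear if some $c_j$ occurs, and on the states $(j,T)$. It remains to consider $a=(i,b)$ and a state $\ell\ge i-1$. The states $\ell a$ and $\ell$ are both at least $i-1$. Every observable event either merges two such states or keeps both at least $i-1$, and the final $a$ merges them. This proves the claim. Hence the action of a string depends only on the order of last occurrences, and the DFA belongs to $\mathbf V$.

A satisfying assignment, listed in order, is revealing. Conversely, a revealing observation contains an event for every variable, because its estimate contains state $n$. It does not contain all events of any $F_j$. Choosing for each variable a value that occurs in the observation therefore satisfies the formula. ∎

## 6. Consequences

The classification locates the boundary within several familiar families.

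- **Piecewise testable DFAs.** Consider the variety in which the action of a string depends only on its subsequences of length at most $k$. By Theorem 12, opacity of its DFAs is in NL for $k=1$, coNP-complete for $k=2$, and PSPACE-complete for $k\ge3$. Indeed, the two sides of the identity of $\mathbf W_1$ have the same subsequences of length two, but they differ on $yxz$ when $x,y,z$ are distinct events. All these DFAs are partially ordered.
- **Permutation systems.** For a nontrivial variety of groups, $\mathrm{CSO}(\mathbf V)$ is coNP-complete if all its groups have class at most two, and PSPACE-complete otherwise.
- **Idempotent systems.** For a nontrivial variety of bands, $\mathrm{CSO}(\mathbf V)$ is coNP-complete if all its bands are regular, and PSPACE-complete otherwise.
- **Combined restrictions.** The monoid $C$ and the dihedral group of order eight each generate a variety for which $\mathrm{CSO}$ is coNP-complete. By Lemma 10(1), together they generate one for which it is PSPACE-complete.

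The dichotomy also extends to two other notions of opacity. In *initial-and-final-state opacity* (Wu and Lafortune, 2013), the secret and non-secret sets consist of pairs of an initial and a current state. *Infinite-step opacity* requires, for all observations $w_1$ and $w_2$, that if a secret state of $\mathrm{Est}(I,w_1)$ can generate $w_2$, then so can a non-secret state of that estimate. Runs into an added sink do not count.

**Corollary 13.** For systems with any set of initial states, the dichotomy of Theorem 11 also holds for initial-and-final-state opacity and for infinite-step opacity.

*Proof.* Apply Theorem 5 to the disjoint union of $|Q|$ copies of the system, each started in a different state. This union has the same transition monoid. Hence every matrix $T_w$ is realized by an observation with a program of polynomial size. A violation of the first notion is determined by one such matrix, and a violation of the second by two. This gives the coNP bounds, and guessing the observations event by event gives membership in PSPACE in general. For hardness, current-state opacity is a special case of the first notion, and it coincides with the second on total systems. ∎

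Our lower bounds use unboundedly many observable events, so they do not replace the fixed-alphabet results of Balun and Masopust (2019). Some growth of the alphabet is necessary for a statement about all varieties. For a fixed alphabet and a variety generated by one finite monoid, all transition morphisms factor through a single finite monoid, and finitely many observations then suffice to test opacity.

For DFAs, the merging construction transfers the dichotomy of Theorem 11 to every variety containing $\Lambda$. We leave open the full classification of DFAs for varieties with nontrivial groups.
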